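# A Nonsmooth Discrete Maximum Principle on Arbitrary Filtered Probability Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract—**Shvartsman stated a maximum principle, in a Michel-Penot and a limiting version, for deterministic discrete-time problems with differentiable dynamics and Lipschitz cost and constraints. We prove both versions on an arbitrary filtered probability space, for finite-horizon problems with finitely many expectation constraints and adapted dynamics that may be only Lipschitz in the state. The adjoint process is adapted, and no convex hull is taken. We assume that the product of the Lipschitz constants is integrable and that the velocity sets are convex near the optimal trajectory. An example shows that convexity only along this trajectory, as originally assumed, is insufficient. Our limiting version requires Lipschitz dependence on the state for every control value. If there are no equality constraints, or the initial σ-algebra is atomless, this requirement is dropped and one adjoint process serves both subdifferentials. For nonconvex inclusions with the Aubin property we obtain a pointwise Euler-Lagrange inclusion.

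**Keywords.** Discrete maximum principle, stochastic control, limiting subdifferential, Michel-Penot subdifferential, Fatou lemma.

## I. INTRODUCTION AND PRELIMINARIES

The subject of this paper is the problem

$$
\left\{\begin{array}{l}
\text{Minimize } \mathbb E\,\varphi_0(x(a+1),\dots,x(b),\omega)\\
x(t+1)=f(t,x(t),u(t),\omega),\quad t\in T,\\
x(a)=x_0,\\
\mathbb E\,\varphi_j(x(a+1),\dots,x(b),\omega)\le 0,\quad j=1,\dots,r_1,\\
\mathbb E\,\varphi_j(x(a+1),\dots,x(b),\omega)=0,\quad j=r_1+1,\dots,r_1+r_2,\\
u(t)\in U(t,\omega),\quad u(t)\text{ is }\mathcal F_t\text{-measurable},\quad t\in T,
\end{array}\right.\tag{1}
$$

where $T:=\{a,\dots,b-1\}$, $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The probability space $(\Omega,\mathcal F,\mathbb P)$ is complete, and the σ-algebras $\mathcal F_a\subset\dots\subset\mathcal F_b=\mathcal F$ contain its null sets. The map $f(t,\cdot)$ and the graph of $U(t,\cdot)$ are measurable for the product of $\mathcal F_t$ with the Borel σ-algebra. The $\varphi_j$ are jointly measurable, and $x_0$ is $\mathcal F_a$-measurable. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and usually omit $\omega$. Statements about random objects hold almost surely. Noise acting after the control has been chosen is discussed in Remark 2.

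When $\Omega$ is a single point, (1) is the problem of Shvartsman [18] (see also the journal version [19]). Theorem 1 of [18] asserts a maximum principle with Michel-Penot subgradients of the $\varphi_j$ for differentiable dynamics, and with limiting subgradients for strictly differentiable dynamics. The smooth case goes back to Halkin [7]. Other deterministic results include the Euler-Lagrange inclusion of Mordukhovich ([14], Section 6.1), the Michel-Penot multiplier rules of Ioffe [9] and Ye [22], and the Clarke-type conditions of [11].

On general probability spaces, smooth problems were treated by Arkin and Evstigneev [1], convex ones by Rockafellar and Wets [17], and Lipschitz ones, through Clarke's calculus, by Flåm [6]. Limiting subgradients have been used for problems over $L^p$ [16], for two-stage programs [21], and in stochastic dynamic programming [15]. These are the closest results known to us. We are not aware of a pointwise, adapted and unconvexified adjoint inclusion for a multistage problem with equality constraints on a general filtration.

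The obstacle is that approximate multipliers converge only weakly, and weak limits convexify pointwise conditions; compare [12]. For nonsmooth dynamics this affects even convex-valued subdifferentials. For example, when $f(x)=|x|$, the Michel-Penot adjoint relation below is $|\xi|\le|p|$, and the convex hull of this set of pairs is the whole plane.

We denote the limiting subdifferential and normal cone [14] by $\partial^L$ and $N^L$. The Michel-Penot derivative and subdifferential are

$$
d^Mg(x;h)=\sup_e\limsup_{\beta\downarrow0}\frac{g(x+\beta(e+h))-g(x+\beta e)}{\beta},
$$

$$
\partial^Mg(x)=\{z:\ \langle z,h\rangle\le d^Mg(x;h)\ \text{for all }h\}.
$$

Neither of $\partial^L$, $\partial^M$ is contained in the other in general.

Let $(\bar x,\bar u)$ be an admissible process with all $\varphi_j(\bar x)$ integrable. We identify a trajectory $x$ with $(x(a+1),\dots,x(b))$ and put

$$
f_t=f(t,\cdot,\bar u(t)),\qquad \varphi=(\varphi_0,\dots,\varphi_{r_1+r_2}),\qquad H(t,p,x,u)=\langle p,f(t,x,u)\rangle .
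$$

Fix $\delta>0$ and $\mathcal F_t$-measurable variables $\ell(t)\ge1$, $t=a,\dots,b$, **whose product is integrable**. Let $w(t)=\ell(a)\cdots\ell(t-1)$, with $w(a)=1$, and let $B(t)$ be the closed ball with center $\bar x(t)$ and radius $\delta w(t)$. We call the process *optimal* if it minimizes the cost among admissible processes with $x(t)\in B(t)$ for all $t$. Our assumptions are as follows.

**(A1)** $\varphi$ is $\ell(b)$-Lipschitz on $B(a+1)\times\dots\times B(b)$.

**(A2)** For $t\in T$, the map $f(t,\cdot,u)$ is continuous on $B(t)$ for each $u\in U(t)$, and $f(t,x,U(t))$ is convex for each $x\in B(t)$.

**(A3)** For $t\in T$, either $f_t$ is $\ell(t)$-Lipschitz on $B(t)$, or it is differentiable at $\bar x(t)$ and $|f_t(x)-f_t(\bar x(t))|\le\ell(t)|x-\bar x(t)|$ on $B(t)$.

These cover both local hypotheses with bounded constants and global hypotheses with unbounded random constants.

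**Theorem 1.** *Let $(\bar x,\bar u)$ be optimal in (1), and assume (A1)–(A3). Let $\partial$ be one of the following:*

- *(i) $\partial^M$;*
- *(ii) $\partial^L$, provided that for all $t\in T$ the map $f_t$ is $\ell(t)$-Lipschitz on $B(t)$, and each $f(t,\cdot,u)$, $u\in U(t)$, is Lipschitz on $B(t)$ with a constant that may depend on $u$ and $\omega$;*
- *(iii) $\partial^L\cap\partial^M$, provided that $r_2=0$ or $\mathbb P$ is atomless on $\mathcal F_a$.*

*Then there exist*

*(a) a nonrandom vector $\lambda\ne0$ with $\lambda_j\ge0$ for $0\le j\le r_1$ and $\lambda_j\mathbb E\varphi_j(\bar x)=0$ for $1\le j\le r_1$,*

*(b) an integrable random vector*

$$
z=(z_{a+1},\dots,z_b)\in\partial\langle\lambda,\varphi\rangle(\bar x),\tag{2}
$$

*(c) integrable $\mathcal F_t$-measurable vectors $\xi(t)$ and $p(t+1)$, $t\in T$, satisfying*

$$
p(t)=-\mathbb E_{t-1}[\xi(t)+z_t],\quad t=a+1,\dots,b,\qquad \xi(b):=0,\tag{3}
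$$

*such that, almost surely, for all $t\in T$,*

$$
\xi(t)\in\partial_x(-H)(t,p(t+1),\bar x(t),\bar u(t)),\tag{4}
$$

$$
H(t,p(t+1),\bar x(t),\bar u(t))=\max_{u\in U(t)}H(t,p(t+1),\bar x(t),u).\tag{5}
$$

Case (ii) will be deduced from a result that needs no convexity. Replace the dynamics and the control constraint in (1) by

$$
x(t+1)\in F(t,x(t),\omega),\qquad x(t+1)\text{ is }\mathcal F_t\text{-measurable}.\tag{6}
$$

Here $\operatorname{gph}F(t,\cdot,\omega)$ is closed, and $\{(\omega,x,v):v\in F(t,x,\omega)\}$ is measurable for the product of $\mathcal F_t$ with the Borel σ-algebra.

**Theorem 2.** *Let $\bar x$ be optimal for the problem with dynamics (6). Assume (A1) and the Aubin property*

$$
F(t,x)\cap B(t+1)\subset F(t,x')+\ell(t)|x-x'|\,\mathbb B,\qquad x,x'\in B(t),\ t\in T,\tag{7}
$$

*where $\mathbb B$ is the closed unit ball. Then (a)–(c) hold with $\partial=\partial^L$ and*

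$$
(\xi(t),p(t+1))\in N^L\big((\bar x(t),\bar x(t+1)),\operatorname{gph}F(t)\big),\quad t\in T.\tag{8}
$$

For instance, $F$ may be defined by complementarity conditions, as long as (7) holds.

**Remark 1.** Suppose that $\Omega$ is a single point. No measurability assumptions are then needed. For suitable $\ell$ and $\delta$, (A1) says that the $\varphi_j$ are Lipschitz near $\bar x$, and (A3) says that $f_t$ is Lipschitz near $\bar x(t)$ or differentiable there. In the differentiable case, (3) and (4) become $p(t)=H_x-z_t$, $p(b)=-z_b$. The sum rule splits $z$ into subgradients of the functions $\lambda_j\varphi_j$, which gives the conclusions of [18].

In this setting, (i) and (ii) remove differentiability of the dynamics. For $r_2=0$, (iii) also merges the two assertions of [18] and removes strict differentiability from the second. The deterministic cases of (ii) and of Theorem 2 are essentially contained in [14], and that of (iii) is close to Treiman's multiplier rule [20].

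Two of our hypotheses are stronger than those of [18]. One is the Lipschitz condition on nonoptimal controls in (ii). We do not settle whether it can be omitted outside case (iii). The other is (A2), which concerns all control values and all states near $\bar x(t)$. In [18], only $f(t,\bar x(t),U(t))$ is assumed convex, and in that form the theorem is false.

**Example 1.** Let $a=0$, $b=2$, $x_0=0$, and

$$
f(t,x,u)=u_1(u_2+x),\qquad U(0)=\{1\}\times[0,1],\qquad U(1)=\{-1,1\}\times[0,1].
$$

Minimize $2|x(2)|-x(1)$ with no further constraints. Since $|x(2)|\ge x(1)\ge0$, the process $\bar x=0$, $\bar u=(1,0)$ is optimal. The velocity sets along it are $[0,1]$ and $[-1,1]$. The maximum condition at $t=1$ forces $p(2)=0$. The adjoint equation then gives $p(1)=\lambda_0>0$, so the maximum condition fails at $t=0$. The argument in [18] varies one instant at a time, and its multipliers depend on that instant.

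**Remark 2.** Consider dynamics $x(t+1)=h(t,g(t,x(t),u(t)))$, where $g(t,\cdot)$ is $\mathcal F_t$-measurable with values in a Euclidean space and $h(t,\cdot)$ is $\mathcal F_{t+1}$-measurable. They take the form (1) after each step is split into a controlled and an uncontrolled step, with states padded by zeros. An example is

$$
x(t+1)=x(t)+g_0(t,x(t),u(t))+\sigma(t,x(t),u(t))\,\zeta(t+1),
$$

where $\zeta(t+1)$ is integrable, $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Suppose that $g_0,\sigma,\varphi$ are uniformly Lipschitz in the state and that the sets $(g_0,\sigma)(t,x,U(t))$ are convex. Theorem 1 gives an adapted process $P$ such that $\bar u(t)$ maximizes $\mathcal H(t,\bar x(t),\cdot)$, where

$$
\mathcal H(t,x,u)=\langle\mathbb E_tP(t+1),\,x+g_0(t,x,u)\rangle+\langle\mathbb E_t[P(t+1)\zeta(t+1)^{\mathsf T}],\,\sigma(t,x,u)\rangle .
$$

Moreover, $P(b)=-z_b$ and $-P(t)-\mathbb E_tz_t\in\partial_x(-\mathcal H)(t,\bar x(t),\bar u(t))$ for $a<t<b$.

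For the limiting version, it matters that the intermediate state is finite-dimensional. Convexity of the set of random velocities is not enough.

**Example 2.** Let $\omega$ be uniform on $[0,2\pi]$, and let $V$ be the set of $1$-Lipschitz functions $v:[0,2\pi]\to\mathbb C$ with $|v|\le1$. The set

$$
Y=\{(s,sv(\cdot)):\ 0\le s\le 1/100,\ v\in V\}
$$

is convex and compact in the uniform norm. It is therefore a continuous image of the Cantor set, so a nonrandom scalar control can select an arbitrary $x(1)\in Y$. Near the origin of $\mathbb R\times\mathbb C$, put

$$
\varphi_0(s,y,\omega)=\operatorname{Re}\big(ye^{i\omega L(r)}\big)+\frac{2r}{L(r)},\qquad r=\max(|s|,|y|),\quad L(r)=\log\log\frac1r,
$$

with $\varphi_0(0,0,\omega)=0$. Integration by parts gives $|\mathbb E\,ve^{i\omega L}|\le2/L$ for $v\in V$. Thus $x(1)=0$ minimizes $\mathbb E\varphi_0$.

Since $rL'(r)\to0$, the function $\varphi_0$ is uniformly Lipschitz, and its subgradients at nonzero points approach $\{0\}\times\{|y|=1\}$ as $r\to0$. For $\omega>0$ it has no Fréchet subgradient at the origin, because its lower derivative in every unit direction $(0,y)$ is $-1$. Hence $\partial^L\varphi_0(0)\subset\{0\}\times\{|y|=1\}$. The maximum condition would require a selection $(0,z)$ of this set with $\mathbb E\langle z,v\rangle\ge0$ for all $v\in V$. This forces $z=0$, a contradiction.

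The proofs use the following standard results.

**Selection Theorem** ([3], Theorem III.22). A nonempty-valued multifunction from a complete probability space to a Polish space, with product-measurable graph, has a sequence of measurable selections that is dense in each value.

**Ekeland's Principle** [5]. Let $I$ be continuous and bounded below on a complete metric space, and let $I(y_0)\le\inf I+\eta$. For every slope $c>0$ there is a point $y$ with $\operatorname{dist}(y,y_0)\le\eta/c$ that minimizes $I+c\operatorname{dist}(\cdot,y)$.

**Calculus Rules** ([14], [22]). For Lipschitz functions, both subdifferentials satisfy $\partial(g_1+g_2)\subset\partial g_1+\partial g_2$. For Lipschitz $g$ and closed $S$, the maps $\partial^Lg$ and $N^L(\cdot,S)$ have closed graphs, and $0\in\partial^Lg(y)+N^L(y,S)$ at a local minimizer of $g$ on $S$. For a Lipschitz map $g$, a pair $(\xi,p)$ is a limiting normal to its graph at $(y,g(y))$ if and only if $\xi\in\partial^L\langle-p,g\rangle(y)$. If $\Theta$ is strictly differentiable at $y$ with invertible derivative, then $N^L(y,\Theta^{-1}(S))=\Theta'(y)^{\mathsf T}N^L(\Theta(y),S)$.

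The next lemma replaces weak convergence in our proofs.

**Lemma 1.** *Let $Z^k$ be a uniformly bounded sequence of random vectors in $\mathbb R^d$. There is a bounded random vector $Z$ such that, for almost every $\omega$, the path $(\mathbb E_aZ,\dots,\mathbb E_bZ)(\omega)$ is a cluster point of the paths $(\mathbb E_aZ^k,\dots,\mathbb E_bZ^k)(\omega)$.*

For one step and trivial $\mathcal F_a$, this is Fatou's lemma in several dimensions in the form given by Artstein [2]. For a parametrized version see Mertens [13]. We combine the conditional convexity argument of Dynkin and Evstigneev [4] with measurable subsequences, as used by Kabanov and Stricker [10].

**Remark 3.** If $\mathcal F_t$ has no $\mathcal F_{t-1}$-atom, in the sense defined below, the proof of Lemma 1 shows that taking the convex hull in (4) at that instant gives an equivalent assertion. Even then, (4) remains a nonconvex condition on the pair $(\xi(t),p(t+1))$ when the dynamics are nonsmooth.

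The plan is to construct bounded adapted multipliers that satisfy the pointwise conditions approximately, and then to apply Lemma 1. For $\partial^L$ they come from Ekeland's principle, used first in $L^\infty$ and then in $L^1$. For $\partial^M$ they come from a descent flow and Brouwer's theorem, whose use in multiplier rules follows Halkin [8]. In case (iii) we use Treiman's idea [20] of subgradient inequalities that hold on balls of radius proportional to the distance from the reference point.

## II. PROOFS OF THEOREMS 1 AND 2

### A. Proof of Lemma 1

Let $\mathcal G\subset\mathcal G'$ be two consecutive σ-algebras of the filtration. A $\mathcal G$-measurable sequence in a compact metric space has a $\mathcal G$-measurable cluster point, by the Selection Theorem. Any such cluster point is the limit along $\mathcal G$-measurable indices $k_1<k_2<\cdots$: let $k_i$ be the first index after $k_{i-1}$ at which the distance to it is less than $1/i$. Substitution of $\mathcal G$-measurable indices commutes with $\mathbb E[\,\cdot\,|\mathcal G]$.

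*Claim. If $Y^k$ are uniformly bounded $\mathcal G'$-measurable vectors in $\mathbb R^d$ and $\mathbb E[Y^k|\mathcal G]\to M$ almost surely, then there is a $\mathcal G'$-measurable pointwise cluster point $Y$ with $\mathbb E[Y|\mathcal G]=M$.*

Call a non-null set $A\in\mathcal G'$ a *$\mathcal G$-atom* if each of its $\mathcal G'$-measurable subsets has the form $A\cap D$, $D\in\mathcal G$, up to a null set. Take a maximal disjoint family of such atoms. It is countable, and the complement $A_0$ of its union contains no $\mathcal G$-atom.

On each atom, $Y^k$ agrees with a $\mathcal G$-measurable vector having the same bound. A countable product of closed balls is compact and metrizable. After passing to a $\mathcal G$-measurable subsequence, we may therefore assume that $Y^k$ converges off $A_0$.

Let $\Gamma(\omega)$ be the set of cluster points of $Y^k(\omega)$, and let $Y'$ be a weak $L^2$ limit of a subsequence. Then $\mathbb E[Y'|\mathcal G]=M$, and $Y'\in\operatorname{co}\Gamma$ by Mazur's lemma. By Carathéodory's theorem and the Selection Theorem, $Y'$ is a $\mathcal G'$-measurable convex combination of $\mathcal G'$-measurable selections $Y_0,\dots,Y_d$ of $\Gamma$.

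The $\mathcal G'$-measurable probability vectors $\beta$ with $\mathbb E[\sum_i\beta_iY_i|\mathcal G]=M$ thus form a nonempty, convex, weakly compact subset of $L^2$. Take an extreme point $\beta$ and put $Y=\sum_i\beta_iY_i$. Off $A_0$, the set $\Gamma$ is a singleton, so $Y\in\Gamma$ there. It remains to show that only one $\beta_i$ is nonzero at almost every point of $A_0$.

Otherwise there are $i\ne j$, $\eta>0$ and a non-null $\mathcal G'$-measurable $A\subset A_0$ on which $\beta_i,\beta_j\ge\eta$. Every non-null $A'\in\mathcal G'$ contained in $A$ splits into two sets whose conditional probabilities given $\mathcal G$ are both positive on a non-null event. Indeed, if no such splitting existed, every $\mathcal G'$-measurable $D\subset A'$ would equal $A'\cap\{\mathbb P(D|\mathcal G)>0\}$, making $A'$ an atom.

Repeat the splitting inside the event just obtained. This produces disjoint sets $D_0,\dots,D_d\subset A$ whose conditional probabilities are all positive on a common non-null event. Choose a $\mathcal G$-measurable unit vector $c\in\mathbb R^{d+1}$ with

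$$
\sum_{l=0}^dc_l\,\mathbb E[1_{D_l}(Y_i-Y_j)|\mathcal G]=0.
$$

The function $\chi=\sum_lc_l1_{D_l}$ is nonzero and satisfies $|\chi|\le1$. Both vectors $\beta\pm\eta\chi(e_i-e_j)$ belong to our convex set. This contradicts extremality and proves the Claim.

Now choose $\mathcal F_a$-measurable indices along which $\mathbb E_aZ^k$ converges, say to $M_a$. Suppose that along $\mathcal F_t$-measurable indices we have $\mathbb E_sZ^k\to M_s$ for all $s\le t$. Apply the Claim to $\mathbb E_{t+1}Z^k$ along these indices. It gives an $\mathcal F_{t+1}$-measurable cluster point $M_{t+1}$ with $\mathbb E_tM_{t+1}=M_t$. Pass to an $\mathcal F_{t+1}$-measurable subsequence converging to it. After the last step, $Z=M_b$ has the required property. ∎

Call a bounded triple $(z,\xi,p)$ *adapted* if it satisfies (c). This amounts to the equations $\xi(t)=\mathbb E_t\xi(t)$ and (3), which pass to cluster points of the paths in Lemma 1. We shall use the lemma in the following form.

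**(F)** *Every uniformly bounded sequence of adapted triples has a pointwise cluster point that is an adapted triple.*

### B. Normalization

Let $W=\ell(a)\cdots\ell(b)$ and $M(t)=\mathbb E_tW$. Introduce the states $\tilde x(t)=(x(t)-\bar x(t))/w(t)$, the integrand $\tilde\varphi(\tilde x)=(\varphi(x)-\varphi(\bar x))/W$, and the equivalent probability $W\,d\mathbb P/\mathbb EW$. In the new problem the reference trajectory is $0$, and the hypotheses hold with $\ell\equiv1$.

Given bounded multipliers $(\tilde z,\tilde\xi,\tilde p)$ for the new problem, put

$$
z_t=\frac{W\tilde z_t}{w(t)},\qquad \xi(t)=\frac{M(t)\tilde\xi(t)}{w(t)},\qquad p(t+1)=\frac{M(t)\tilde p(t+1)}{w(t+1)}.
$$

These vectors are integrable. Since $w(t)$ is $\mathcal F_{t-1}$-measurable for $t>a$, Bayes' formula gives (3). Conditions (2), (4), (5) and (8) follow by positive homogeneity.

We may therefore assume that $\bar x=0$, $x_0=0$, $\varphi(0)=0$ and $\ell\equiv1$. After decreasing $\delta$, we may discard the constraints that were inactive, giving them zero multipliers. Extend $\varphi$ to a $1$-Lipschitz map on the whole space by composing it with the projection onto the product of the balls.

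Put $\|x\|=\operatorname{ess\,sup}|x|$ and $\Phi(x)=\mathbb E\varphi(x)$. Let

$$
Q=\{\mu:\ \mu_j\ge0\text{ for }0\le j\le r_1\},\qquad \Lambda=\{\lambda\in Q:\ |\lambda|=1\},
$$

and let $Q^\circ$ be the polar cone of $Q$. With $e_0$ the unit vector of the cost coordinate, optimality gives

$$
\Phi(x)+\kappa e_0\notin Q^\circ\quad\text{for all }\kappa>0\text{ and all trajectories with }\|x\|\le\delta.\tag{9}
$$

Here and below, trajectories need not satisfy the expectation constraints. The letter $C$ denotes nonrandom constants independent of the small parameters.

### C. Approximate multipliers

**Lemma 2.** *Consider a normalized inclusion (6) satisfying (7). Let $\varepsilon>0$ be small enough, depending only on $|T|$. Suppose that $\lambda\in\Lambda$, a trajectory $x^\circ$ and a number $\tau>0$ satisfy $\|x^\circ\|+\tau\le\delta$ and*

$$
\langle\lambda,\Phi(x)-\Phi(x^\circ)\rangle\ge-\varepsilon^2\tau\quad\text{for all trajectories with }\|x-x^\circ\|\le\tau.\tag{10}
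$$

*Then there are an adapted triple bounded by $C$, a random point $y$ within $\tau$ of $x^\circ$, and random points $\gamma_t\in\operatorname{gph}F(t)$ within $\tau$ of $(x^\circ(t),x^\circ(t+1))$, with the following property. Outside an event of probability at most $C\varepsilon$, for all $|h|\le\varepsilon^3\tau$,*

$$
\langle z,h\rangle\le\langle\lambda,\varphi(y+h)-\varphi(y)\rangle+C\varepsilon|h|,\tag{11}
$$

$$
\langle(\xi(t),p(t+1)),h\rangle\le C\varepsilon|h|\quad\text{whenever }\gamma_t+h\in\operatorname{gph}F(t).\tag{12}
$$

*Proof.* Consider tuples $\gamma=(y,\gamma_a,\dots,\gamma_{b-1})$, where $y$ is a random vector in $\mathbb R^{n|T|}$ and $\gamma_t=(y_t,v_{t+1})$ is an $\mathcal F_t$-measurable point of $\operatorname{gph}F(t)$. The $y_t$ are separate variables, not coordinates of $y$. Put $v_a=0$ and $v=(v_{a+1},\dots,v_b)$.

Let $\gamma^\circ$ be the tuple with $y=x^\circ$ and $\gamma_t=(x^\circ(t),x^\circ(t+1))$. Let $\mathcal D$ consist of the tuples whose components are within $\rho$ of those of $\gamma^\circ$, where $\rho$ is chosen below. The sum of the $L^1$ distances between components is a complete metric on $\mathcal D$.

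For $\gamma\in\mathcal D$, use (7) and the Selection Theorem to construct, step by step, a trajectory $x$ with $|x(t+1)-v_{t+1}|\le|x(t)-y_t|$. By induction, $|x(t+1)-v_{t+1}|\le\sum_{s\le t}|y_s-v_s|$. Hence, for a constant $K\ge1$ depending only on $|T|$,

$$
|x-y|\le K\Big(|y-v|+\sum_{t\in T}|y_t-v_t|\Big),\qquad \|x-x^\circ\|\le K\rho.\tag{13}
$$

Take $\rho=\tau/K$. The same induction keeps all points in the balls where (7) applies.

Let $\alpha=\varepsilon^2\tau$ and $\theta(r)=K(\sqrt{|r|^2+\alpha^2}-\alpha)$. Then $\theta(r)\ge K|r|-K\alpha$, $|\nabla\theta|\le K$, and $\nabla\theta$ is $(K/\alpha)$-Lipschitz. Define

$$
I(\gamma)=\mathbb E\Big[\langle\lambda,\varphi(y)\rangle+\theta(y-v)+\sum_{t\in T}\theta(y_t-v_t)\Big].
$$

By (13) and (10),

$$
I(\gamma)\ge\langle\lambda,\Phi(x)\rangle-C\alpha\ge I(\gamma^\circ)-C\varepsilon^2\tau .
$$

Ekeland's principle gives a tuple $\gamma$, at distance at most $C\varepsilon\tau$ from $\gamma^\circ$, that minimizes $I+\varepsilon\operatorname{dist}(\cdot,\gamma)$. By Markov's inequality, all its components are within $\rho/2$ of those of $\gamma^\circ$ outside an event of probability at most $C\varepsilon$.

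Set $z=-\nabla\theta(y-v)$ and $\xi(t)=-\nabla\theta(y_t-v_t)$, and define $p$ by (3). This is an adapted triple bounded by $C$.

Change only $\gamma_t$, by an $\mathcal F_t$-measurable increment $h$ that keeps the tuple in $\mathcal D$. The gradient of the integrand with respect to $\gamma_t$ is $(-\xi(t),\xi(t+1)+z_{t+1})$. Its conditional expectation given $\mathcal F_t$ is $-(\xi(t),p(t+1))$. Minimality therefore gives

$$
\mathbb E\big[-\langle(\xi(t),p(t+1)),h\rangle+C|h|^2/\alpha+\varepsilon|h|\big]\ge0 .
$$

We may multiply $h$ by the indicator of any event in $\mathcal F_t$, so the expression in brackets is nonnegative almost surely. Using a dense sequence of selections, we obtain this simultaneously for all $h$ such that $\gamma_t+h\in\operatorname{gph}F(t)$ and $|\gamma_t+h-\gamma_t^\circ|\le\rho$.

For small $\varepsilon$ and $|h|\le\varepsilon^3\tau$, we have $|h|\le\rho/2$ and $|h|^2/\alpha\le\varepsilon|h|$. This proves (12). Changing only $y$ gives (11) in the same way. ∎

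### D. Proof of Theorem 2

Let $\pi$ be the projection onto $Q$, and let $G(c)=|\pi(c)|=\operatorname{dist}(c,Q^\circ)$. The gradient of $G^2/2$ is the $1$-Lipschitz map $\pi$. Hence, when $G(c)>0$,

$$
G(c+c')\le G(c)+\langle\lambda,c'\rangle+\frac{|c'|^2}{2G(c)},\qquad \lambda=\frac{\pi(c)}{G(c)}\in\Lambda.\tag{14}
$$

The trajectories with $\|x\|\le\delta$ form a complete metric space under $\|\cdot\|$. On this space consider $J(x)=G(\Phi(x)+\kappa e_0)$, with $\kappa=\varepsilon^3/2$. It is positive by (9), and $J(0)=\kappa$.

Ekeland's principle with slope $\varepsilon^2/2$ gives a trajectory $x^\circ$ with $\|x^\circ\|\le\varepsilon$. By (14), there is $\lambda\in\Lambda$ such that, throughout the space,

$$
\langle\lambda,\Phi(x)-\Phi(x^\circ)\rangle\ge-\frac{\varepsilon^2}2\|x-x^\circ\|-\frac{\|x-x^\circ\|^2}{2J(x^\circ)}.\tag{15}
$$

Thus, for $\varepsilon\le\delta/2$, condition (10) holds with $\tau=\min(\varepsilon,\varepsilon^2J(x^\circ))$.

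Apply Lemma 2 with $\varepsilon=\varepsilon_k=2^{-k}$, and pass to a subsequence along which $\lambda^k\to\lambda\in\Lambda$. By the Borel-Cantelli lemma, almost surely (11) and (12) hold for all large $k$. The Calculus Rules give

$$
z^k\in\partial^L\langle\lambda,\varphi\rangle(y^k)+(C\varepsilon_k+|\lambda^k-\lambda|)\mathbb B,
$$

$$
(\xi^k(t),p^k(t+1))\in N^L(\gamma_t^k,\operatorname{gph}F(t))+C\varepsilon_k\mathbb B .
$$

Since $y^k\to0$ and $\gamma_t^k\to0$, every pointwise cluster point of the triples satisfies (2) and (8). By (F), one such cluster point is an adapted triple. ∎

### E. Proof of Theorem 1

**Preparations.** On the event where $f_t$ is $1$-Lipschitz on $\delta\mathbb B$, let $\hat f_t$ be its composition with the projection onto that ball. Elsewhere let $\hat f_t$ be the linear map $f_t'(0)$. Then $\hat f_t$ is $\mathcal F_t$-measurable and $1$-Lipschitz, and $f_t(x)-\hat f_t(x)=o(|x|)$. A derivative belongs to both subdifferentials, so it suffices to prove (4) in the form

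$$
\xi(t)\in\partial\langle-p(t+1),\hat f_t\rangle(0).\tag{16}
$$

Apply the Selection Theorem to $\{(u,f(t,0,u)):u\in U(t)\}$. It gives $\mathcal F_t$-measurable controls $u_i(t)$, $i\ge1$, for which the points $f(t,0,u_i(t))$ are dense in $f(t,0,U(t))$. Put

$$
\Delta_{ti}(x)=c_{ti}\big(f(t,x,u_i(t))-f_t(x)\big).
$$

Choose the $\mathcal F_t$-measurable factors $c_{ti}\in(0,1]$ so that $|\Delta_{ti}|\le1$ on $\delta\mathbb B$. In case (ii), also make $\Delta_{ti}$ $1$-Lipschitz there. Condition (5) is equivalent to

$$
\langle p(t+1),\Delta_{ti}(0)\rangle\le0\quad\text{for all }t,i.\tag{17}
$$

It suffices to obtain (2), (3), (16) and (17) for $i\le\nu$, with $\lambda\in\Lambda$, for each fixed $\nu$. Indeed, such triples satisfy $|z|\le1$ and $|\xi(t)|\le|p(t+1)|$, so they are bounded independently of $\nu$. For a Lipschitz map $g$, the sum rule shows that $\mu\mapsto\partial\langle\mu,g\rangle(0)$ has closed graph. We can therefore let $\nu\to\infty$, take a convergent subsequence of the $\lambda$'s, and apply (F).

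Fix $\nu$, and allow $C$ to depend on it. Let $\Sigma=\{s\in\mathbb R^\nu_+:\sum_is_i\le1\}$. For $\mathcal F_t$-measurable $s_t\in\Sigma$, consider the systems

$$
x(t+1)=f_t(x(t))+\sum_is_{ti}\Delta_{ti}(x(t)),\tag{18}
$$

$$
\hat x(t+1)=\hat f_t(\hat x(t))+\sum_is_{ti}\Delta_{ti}(0),\tag{19}
$$

both starting at $0$. By (A2) and the Selection Theorem, a solution of (18) that stays in $\delta\mathbb B$ is a trajectory of (1).

If $\|s\|\le\tau$ and $\tau$ is small, both solutions are bounded by $C\tau$, and

$$
\frac{|x-\hat x|}{\tau}\le C\sum_t\sup_{|y|\le C\tau}\Big(\frac{|f_t(y)-\hat f_t(y)|}{\tau}+\sum_i|\Delta_{ti}(y)-\Delta_{ti}(0)|\Big).
$$

The right side is uniformly bounded and tends to zero almost surely. By dominated convergence,

$$
\sup_{\|s\|\le\tau}|\Phi(x)-\Phi(\hat x)|=o(\tau).\tag{20}
$$

Finally, for $g=\varphi$ or $g=\hat f_t$, put

$$
m_g(\beta,R)=\sup_{|\mu|\le1,\ |h|\le1,\ |e|\le R}\Big[\frac{\langle\mu,g(\beta(e+h))-g(\beta e)\rangle}{\beta}-d^M\langle\mu,g\rangle(0;h)\Big].
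$$

This is a nonnegative random variable, since all suprema and upper limits involved can be taken over countable sets. The bracket has nonpositive upper limit as $\beta\downarrow0$, and it is Lipschitz in $(\mu,h,e)$ uniformly in $\beta$. By compactness, for each $R$,

$$
m_g(\beta,R)\to0\quad\text{almost surely, and hence in probability, as }\beta\downarrow0.\tag{21}
$$

**Case (i).** Fix $\varepsilon\in(0,1)$. A small $\beta>0$ will be chosen afterwards. For $g=\varphi$ or $g=\hat f_t$, convolve $y\mapsto g(\beta y)/\beta$ with a standard mollifier supported in $\varepsilon\mathbb B$. Denote the result by $\tilde g$, that is, $\tilde\varphi$ or $\tilde f_t$. Then

$$
|\tilde g(y)-g(\beta y)/\beta|\le\varepsilon,\qquad |\tilde g'|\le1,\qquad |\tilde g''|\le C/\varepsilon .
$$

Compare $\tilde g'(y)h$ with the difference quotient of step $\varepsilon^2$. For $|y|\le R$ and $|\mu|,|h|\le1$, this gives

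$$
\langle\mu,\tilde g'(y)h\rangle\le d^M\langle\mu,g\rangle(0;h)+m_g\big(\beta\varepsilon^2,(R+1)\varepsilon^{-2}\big)+C\varepsilon.\tag{22}
$$

Let $\mathcal S$ be the Banach space of bounded processes $s=(s_t)_{t\in T}$ in $\mathbb R^\nu$ with $s_t$ $\mathcal F_t$-measurable. For $s\in\mathcal S$, define

$$
y(a)=0,\qquad y(t+1)=\tilde f_t(y(t))+\sum_is_{ti}\Delta_{ti}(0),\qquad \Psi(s)=\mathbb E\tilde\varphi(y).
$$

For $|\mu|\le1$, define an adapted triple backward in time by (3) and

$$
z=\tilde\varphi'(y)^{\mathsf T}\mu,\qquad \xi(t)=-\tilde f_t'(y(t))^{\mathsf T}p(t+1).
$$

It satisfies $|p(t)|\le|T|$.

The bounds on second derivatives make $\Psi$ continuously differentiable. Let $\dot y$ be the derivative of $y$ in a direction $h\in\mathcal S$. Since $\dot y(t)$ is $\mathcal F_{t-1}$-measurable, (3) gives $\mathbb E\langle z_t,\dot y(t)\rangle=-\mathbb E\langle p(t)+\xi(t),\dot y(t)\rangle$. Summing over $t$ yields

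$$
\langle\mu,\Psi'(s)h\rangle=-\mathbb E\sum_{t,i}h_{ti}\langle p(t+1),\Delta_{ti}(0)\rangle.\tag{23}
$$

Set $q_{ti}(\mu,s)=\max\{0,\langle p(t+1),\Delta_{ti}(0)\rangle\}$. The map $q:\mathbb B\times\mathcal S\to\mathcal S$ is bounded and Lipschitz. The equation

$$
\frac{ds}{dr}=q(\mu,s),\qquad s(0)=0,
$$

thus has a solution $s^\mu(r)$ on $[0,1]$ that depends continuously on $\mu$. Its components lie in $[0,|T|]$. The corresponding $y$ are therefore bounded by a constant $R$ independent of $\beta$ and $\varepsilon$. By (23),

$$
\langle\mu,\Psi(s^\mu(1))-\Psi(0)\rangle=-\int_0^1\mathbb E|q(\mu,s^\mu(r))|^2\,dr.\tag{24}
$$

Let $x^\mu$ solve (18) with parameters $\beta s^\mu(1)$. For small $\beta$, it is a trajectory of (1) with $\|x^\mu\|\le\delta$. The vector $\Phi(x^\mu)$ is continuous in $\mu$ by dominated convergence. By (20) and the mollification estimate, for small $\beta$ and all $|\mu|\le1$,

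$$
|\Phi(x^\mu)/\beta-\Psi(s^\mu(1))|+|\Psi(0)|\le C\varepsilon.\tag{25}
$$

Using (21), also choose $\beta$ so that all the terms $m_g$ in (22) are at most $\varepsilon$ outside an event of probability at most $\varepsilon$.

Put $c(\mu)=\Phi(x^\mu)/\beta+\varepsilon e_0$. By Brouwer's theorem, the map that sends $\mu\in Q\cap\mathbb B$ to the projection of $\mu+c(\mu)$ onto $Q\cap\mathbb B$ has a fixed point $\lambda$. The vector $c(\lambda)$ is normal to $Q\cap\mathbb B$ at $\lambda$.

If $|\lambda|<1$, then $c(\lambda)\in Q^\circ$, contrary to (9). Thus $\lambda\in\Lambda$. Since $0\in Q\cap\mathbb B$, we also have $\langle\lambda,c(\lambda)\rangle\ge0$. By (24) and (25), there is $r\in[0,1]$ with

$$
\mathbb E|q(\lambda,s^\lambda(r))|^2\le C\varepsilon .
$$

Take the corresponding triples for $\varepsilon=2^{-k}$, and pass to a subsequence along which $\lambda^k$ converges. The last estimate is summable, so $q\to0$ almost surely. By the Borel-Cantelli lemma, the errors in (22) also tend to zero almost surely. Since $d^M\langle\mu,g\rangle(0;h)$ is continuous and positively homogeneous in $\mu$, every pointwise cluster point satisfies (2) and (16) with $\partial=\partial^M$, and (17) for $i\le\nu$. Statement (F) completes this case.

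**Case (ii).** Adjoin to the state a variable $s'\in\mathbb R^\nu$, initially zero, that records the last parameter. Put

$$
F(t,(x,s'))=\Big\{\Big(f_t(x)+\sum_is_i\Delta_{ti}(x),\ s\Big):\ s\in\Sigma\Big\}\quad\text{for }|x|\le\delta,\tag{26}
$$

and let $F$ be empty otherwise. This map has closed graph and is $2$-Lipschitz on its domain. Theorem 2 applies to the zero trajectory, with $\ell\equiv2$ and a smaller $\delta$. Mark the components of its multipliers that correspond to the new variable by primes. Since $\varphi$ does not depend on that variable, $z'=0$.

The map

$$
\Theta(x,s',v,s)=\Big(x,\ s',\ v+\sum_is_i\Delta_{ti}(x),\ s\Big)
$$

is strictly differentiable at the origin, because the $\Delta_{ti}$ are Lipschitz. Its derivative there is invertible. Near the origin, the preimage of $\operatorname{gph}F(t)$ is $\{v=f_t(x),\ s\in\Sigma\}$. Hence (8) gives

$$
\xi'(t)=0,\qquad \xi(t)\in\partial^L\langle-p(t+1),f_t\rangle(0),\qquad p_i'(t+1)+\langle p(t+1),\Delta_{ti}(0)\rangle\le0 .
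$$

Equation (3) yields $p'=0$. This proves (16), and (17) for $i\le\nu$.

**Case (iii).** Use the inclusion (26) with $\hat f_t(x)$ and $\Delta_{ti}(0)$ in place of $f_t(x)$ and $\Delta_{ti}(x)$. It is $1$-Lipschitz, and its small trajectories are the pairs $X=(\hat x,s)$ from (19). We first show that, for every small $\varepsilon$, condition (10) holds for this inclusion with arbitrarily small $\tau$, some $\lambda\in\Lambda$, and a trajectory $X^\circ$ satisfying

$$
\|X^\circ\|\le\varepsilon^{-5}\tau.\tag{27}
$$

Suppose that $\mathbb P$ is atomless on $\mathcal F_a$. Two processes of (1) can be pasted along any event in $\mathcal F_a$. By Lyapunov's convexity theorem, the values $\Phi(x)$ on trajectories of (1) with $\|x\|\le\delta$ therefore form a convex set containing $0$. By (9), it is disjoint from the convex set $Q^\circ-\{\kappa e_0:\kappa>0\}$. Separation gives $\lambda\in\Lambda$ with $\langle\lambda,\Phi(x)\rangle\ge0$ on all these trajectories. By (20), condition (10) holds with $X^\circ=0$ for all small $\tau$.

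Suppose instead that $r_2=0$. By (9), $\max_j\Phi_j(x)\ge0$ on small trajectories of (1). Put $\kappa=\varepsilon^3\rho$. For all small $\rho$, estimate (20) gives

$$
J(X):=G\big(\Phi(\hat x)+\kappa(1,\dots,1)\big)\ge\kappa/2\qquad\text{whenever }\|X\|\le\rho .
$$

Also $J(0)=\kappa\sqrt{r_1+1}$. Apply Ekeland's principle on these trajectories with slope $\varepsilon^2/2$. It gives $X^\circ$ with $\|X^\circ\|\le C\varepsilon\rho\le\rho/2$, for which (15) holds. Thus (10) and (27) hold with $\tau=\varepsilon^2\kappa/2=\varepsilon^5\rho/2$.

In either situation, put $\beta=\varepsilon^3\tau/2$. By (21), we can choose $\tau\le\varepsilon^6$ so that all $m_g(\beta,4\varepsilon^{-8})$ are at most $\varepsilon$ outside an event of probability at most $\varepsilon$. Apply Lemma 2. By (27), its points $y$ and $\gamma_t$ have norm at most $4\varepsilon^{-8}\beta\le2\varepsilon$.

Use primes as in case (ii). In (11) and (12), vary the adjoined state variable, and then increase one parameter $s_i$. Outside an event of probability at most $C\varepsilon$, this gives

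$$
|z'|+|\xi'(t)|\le C\varepsilon,\qquad p_i'(t+1)+\langle p(t+1),\Delta_{ti}(0)\rangle\le C\varepsilon.\tag{28}
$$

Let $\eta_t$ be the $x$-component of the first entry of $\gamma_t$. Varying it in (12) gives

$$
\langle\xi(t),h\rangle\le\langle-p(t+1),\hat f_t(\eta_t+h)-\hat f_t(\eta_t)\rangle+C\varepsilon|h|,\qquad |h|\le\beta.\tag{29}
$$

Now use increments $\beta h$, $|h|\le1$, in (11) and (29). By the choice of $\beta$, outside an event of probability at most $C\varepsilon$,

$$
\begin{aligned}
\langle z,h\rangle&\le d^M\langle\lambda,\varphi\rangle(0;h)+C\varepsilon,\\
\langle\xi(t),h\rangle&\le d^M\langle-p(t+1),\hat f_t\rangle(0;h)+C\varepsilon.
\end{aligned}\tag{30}
$$

Take $\varepsilon=2^{-k}$, pass to a subsequence along which $\lambda^k$ converges, and apply the Borel-Cantelli lemma and (F). As in the proof of Theorem 2, inequalities (11) and (29) show that the resulting adapted triple satisfies (2) and (16) with $\partial^L$. By (30), the same triple satisfies them with $\partial^M$. Finally, (28) gives $z'=0$ and $\xi'=0$. Hence $p'=0$ by (3), and (17) follows for $i\le\nu$. ∎

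## REFERENCES

[1] V. I. Arkin, I. V. Evstigneev, *Stochastic Models of Control and Economic Dynamics*, Academic Press, 1987.

[2] Z. Artstein, *A Note on Fatou's Lemma in Several Dimensions*, J. Math. Econom., 6, 1979, pp. 277-282.

[3] C. Castaing, M. Valadier, *Convex Analysis and Measurable Multifunctions*, Springer, 1977.

[4] E. B. Dynkin, I. V. Evstigneev, *Regular Conditional Expectations of Correspondences*, Theory Probab. Appl., 21, 1976, pp. 325-338.

[5] I. Ekeland, *On the Variational Principle*, J. Math. Anal. Appl., 47, 1974, pp. 324-353.

[6] S. D. Flåm, *Lagrange Multipliers in Stochastic Programming*, SIAM J. Control Optim., 30, 1992, pp. 1-10.

[7] H. Halkin, *A Maximum Principle of the Pontryagin Type for Systems Described by Nonlinear Difference Equations*, SIAM J. Control, 4, 1966, pp. 90-111.

[8] H. Halkin, *Implicit Functions and Optimization Problems without Continuous Differentiability of the Data*, SIAM J. Control, 12, 1974, pp. 229-236.

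[9] A. D. Ioffe, *A Lagrange Multiplier Rule with Small Convex-Valued Subdifferentials for Nonsmooth Problems of Mathematical Programming Involving Equality and Nonfunctional Constraints*, Math. Programming, 58, 1993, pp. 137-145.

[10] Yu. Kabanov, C. Stricker, *A Teachers' Note on No-Arbitrage Criteria*, Séminaire de Probabilités XXXV, Springer, 2001, pp. 149-152.

[11] S. Kotpalliwar, P. Paruchuri, D. Chatterjee, R. Banavar, *Discrete Time Optimal Control with Frequency Constraints for Non-smooth Systems*, arXiv:1901.06562, 2019.

[12] P. Mehlitz, G. Wachsmuth, *The Limiting Normal Cone to Pointwise Defined Sets in Lebesgue Spaces*, Set-Valued Var. Anal., 26, 2018, pp. 449-467.

[13] J.-F. Mertens, *A Measurable "Measurable Choice" Theorem*, in Stochastic Games and Applications, Kluwer, 2003, pp. 107-130.

[14] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I, II*, Springer, 2006.

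[15] B. S. Mordukhovich, N. Sagara, *Subdifferentials of Nonconvex Integral Functionals in Banach Spaces with Applications to Stochastic Dynamic Programming*, J. Convex Anal., 25, 2018, pp. 643-673.

[16] J. V. Outrata, W. Römisch, *On Optimality Conditions for Some Nonsmooth Optimization Problems over $L^p$ Spaces*, J. Optim. Theory Appl., 126, 2005, pp. 411-438.

[17] R. T. Rockafellar, R. J.-B. Wets, *Nonanticipativity and $L^1$-Martingales in Stochastic Optimization Problems*, Math. Programming Study, 6, 1976, pp. 170-187.

[18] I. Shvartsman, *Necessary Optimality Conditions in Discrete Nonsmooth Optimal Control*, Proc. 50th IEEE Conference on Decision and Control and European Control Conference, 2011, pp. 7334-7336.

[19] I. Shvartsman, *Necessary Optimality Conditions in Discrete Nonsmooth Optimal Control*, J. Optim. Theory Appl., 2012, doi:10.1007/s10957-011-9978-0.

[20] J. S. Treiman, *The Linear Nonconvex Generalized Gradient and Lagrange Multipliers*, SIAM J. Optim., 5, 1995, pp. 670-680.

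[21] H. Xu, J. J. Ye, *Necessary Optimality Conditions for Two-Stage Stochastic Programs with Equilibrium Constraints*, SIAM J. Optim., 20, 2010, pp. 1685-1715.

[22] J. J. Ye, *Nondifferentiable Multiplier Rules for Optimization and Bilevel Optimization Problems*, SIAM J. Optim., 15, 2004, pp. 252-274.
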